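# LEVELIX: Unbiased Compression with Optimal Variance via Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

HEAPRIX, the compressor introduced with FedSKETCH, recovers the heavy coordinates of a vector and removes the resulting bias by sketching the residual. In dimension $d$ and at sketch size $B$, this correction can multiply the squared error by $d/B$. We ask how much variance unbiasedness really forces on a linear sketch. We answer the question, up to absolute constants in the sketch size, for every convex set of inputs that is invariant under permutations and sign changes. A single one-round sketch, LEVELIX, is optimal for all these sets at once. In particular, $O(k\log(ed/k))$ measurements give an exactly unbiased estimate of every vector, with variance at most $1/k$ times the squared $\ell_1$ norm of its tail. Thus the classical guarantee of compressed sensing can be made unbiased at no cost in order. The matching lower bound is a Gaussian width inequality that holds for every compact convex set. As an application, we obtain federated learning rates whose total communication depends on the effective sparsity of the averaged update, and only logarithmically on $d$.

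## 1 Introduction

In federated learning, many devices train one model by repeatedly averaging high-dimensional updates. Two properties of a compressor are especially useful in this setting. The first is *linearity* of the encoder. The server can then add the messages without decoding them and broadcast a sum that is as short as one message. The second is *unbiasedness* of the decoder. Compression then acts as extra gradient noise, and no error memory is needed.

Haddadpour, Karimi, Li and Li [1] built FedSKETCH around these two properties. Its first compressor, PRIVIX [2], is the median decoder of count sketch [3]. Its second, HEAPRIX, extracts the heavy coordinates and applies PRIVIX to the residual, following the induced compressor of [4]. Both are unbiased, but both put noise on all $d$ coordinates. As a result, their variance can be of order $(d/B)\|x\|_2^2$ even when $x$ has only $5B$ nonzero entries (Section 7).

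This loss disappears if either property is dropped. Let $x_{-k}$ denote $x$ with its $k$ largest entries in magnitude set to zero. Importance sampling is unbiased and has variance $O(\|x_{-k}\|_1^2/k)$, but its encoder is nonlinear. Compressed sensing is linear and has the same squared error, but its decoder is biased. This raises a question:

*What is the smallest variance that an exactly unbiased linear sketch can have?*

We show that the answer is governed by the sorted $\ell_1$ norm
$$\|x\|_\lambda=\sum_{i=1}^d x_i^*\sqrt{\log(ed/i)},$$
where $x_1^*\ge\dots\ge x_d^*$ are the magnitudes of the entries of $x$. Our contributions are the following.

- We construct LEVELIX, a one-round linear sketch that is unbiased on all of $\mathbb R^d$. Its variance is $O(\|x_{-k}\|_\lambda^2/B)$ whenever $B\gtrsim k\log(ed/k)$ (Theorem 1). This gives exactly unbiased compressed sensing with the classical number of measurements (Corollary 1).
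- We prove that a linear sketch that is unbiased on a compact convex set $K$ has worst-case second moment at least $w(K)^2/(6B)$, where $w$ is the Gaussian width. The decoder may be arbitrary and the measurements may have infinite precision (Theorem 2).
- We deduce that LEVELIX has optimal size, up to an absolute constant, on every convex set invariant under permutations and sign changes (Theorem 3).
- We show that FedSKETCH with LEVELIX needs $O(s\log(ed/s)/\epsilon)$ communicated numbers per device for nonconvex objectives, when the averaged updates have effective sparsity $s$ (Theorem 4 and Corollary 4).

## 2 Related Work

**Unbiased linear sketches.** Count sketch was applied to distributed learning in [1, 2, 5]. Larsen, Pagh and Tětek [6] bound the variance of the median of three rows. Summed over coordinates, their bound is $O((d/B)\min\{\|x\|_2^2,\|x\|_1^2/B\})$. Induced compressors [4] correct a biased estimate with an unbiased estimate of its residual, and the debiased Lasso [7] uses a similar correction. To our knowledge, all earlier variance bounds for exactly unbiased linear sketches keep the factor $d/B$.

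**Sampling.** Priority sampling [8] and optimal unbiased sparsification [9, 10] avoid this factor by looking at the input before choosing coordinates. Precision sampling [11] and its refinements [12, 13] imitate such samplers with a linear sketch of a randomly rescaled vector. The closest to our setting is the work of Cohen, Pagh and Woodruff [13], which gives an exact sample with high probability in two passes and an approximate one in a single pass. Because these methods allow failures or approximate values, their guarantees do not give exact unbiasedness. We borrow the random rescaling from them.

**Multilevel debiasing.** Removing bias by sampling one term of a telescoping sum is due to McLeish [14] and Rhee and Glynn [15]. Zukerman, Hamoud and Levy [16] apply this idea to nonlinear gradient compressors such as Top-$k$. We apply it to each coordinate inside one linear sketch of fixed size, where the coordinates interfere with each other.

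**Sparse recovery.** The biased $\ell_2/\ell_1$ guarantee comes from [17], and the optimal deterministic error on the $\ell_1$ ball from [18]. The norm $\|\cdot\|_\lambda$ is the SLOPE norm [19, 20]. Do Ba, Indyk, Price and Woodruff [21] prove lower bounds using sums of geometrically scaled inputs. Kunsch, Novak and Wnuk [22] prove lower bounds for randomized recovery on the $\ell_1$ ball. Our lower bound combines the inputs of [21] with an entropy argument familiar for self-similar measures [23] and an information inequality in the style of Russo and Zou [24].

Section 3 defines the problem. Section 4 presents the compressor and its optimality. Sections 5 and 6 give the federated algorithm and its analysis, and Section 7 separates LEVELIX from HEAPRIX on an explicit input. All proofs are in the appendix.

**Notation.** Logarithms are natural unless a base is shown. The letters $C,c$, with or without subscripts, denote positive absolute constants. We put $\lambda_i=\sqrt{\log(ed/i)}$ and
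$$n_k=k\log(ed/k),\qquad k\in[d].$$
The sequence $n_k$ increases from $\log(ed)$ to $d$, and $n_k/k$ decreases. For a compact set $K$, let $\operatorname{rad}(K)=\max_{x\in K}\|x\|_2$ and $w(K)=\mathbb E\max_{x\in K}\langle g,x\rangle$, where $g\sim N(0,I_d)$. The median of an even number of values is the midpoint of the middle two.

## 3 Problem Setting

There are $p$ devices, which minimize $f=\frac1p\sum_{i=1}^pf_i$ over $\mathbb R^d$. In each round they hold updates $v_1,\dots,v_p$ and need an estimate of the average $v$. If all devices use the same matrix $\mathbf S$, the average of their messages is $\mathbf Sv$. The compression problem therefore concerns a single vector.

**Definition 1 (Unbiased linear sketch).** A *linear sketch of size $B$* consists of a random seed $\omega$ independent of the input, a matrix $\mathbf S_\omega\in\mathbb R^{B\times d}$, and a measurable decoder $D$. Its output is $\mathcal C(x)=D(\omega,\mathbf S_\omega x)$. It is *unbiased* if $\mathbb E\,\mathcal C(x)=x$ for all $x\in\mathbb R^d$.

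For $K\subset\mathbb R^d$, define
$$V_B(K)=\inf_{\mathcal C}\ \sup_{x\in K}\ \mathbb E\|\mathcal C(x)-x\|_2^2,$$
where the infimum is over unbiased linear sketches of size at most $B$. We call $K$ *symmetric* if it is invariant under permutations and sign changes of the coordinates.

## 4 Multilevel Count Sketch as a Compression Operation

Thresholding a count sketch estimate removes most of the noise on small coordinates, but it creates bias. We therefore consider a sequence of estimates $F_0,\dots,F_H$ of each coordinate. Later estimates amplify the coordinate more, and the last one is not thresholded. Each coordinate draws a random level $J$ and records only what is needed to compute $F_J-F_{J-1}$. High levels are rare, so the sketch is not overloaded.

### 4.1 The Sketch

Let $b<d$ be even and let $H=\lceil\log_2(d/b)\rceil$. For $0\le j\le H$, set
$$t_j=2(H-j)+7,\qquad a_j=\frac{2^j}{\sqrt{t_j}},\qquad \pi_j=\begin{cases}2^{-j-1},&j<H,\\2^{-H},&j=H.\end{cases}$$
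We assume $b\ge t_0$. There are two tables, numbered 0 and 1, with $b$ buckets each. A bucket holds a vector in $\mathbb R^4$, so the size is $8b$.

> **Algorithm 1. MLCS: multilevel count sketch of $x\in\mathbb R^d$.**
>
> 1. For each coordinate $i$, draw the following, all independently:
>    - a level $J_i\sim\pi$;
>    - for each $j$, a uniformly random set $I_{ij}$ of $t_j$ buckets in table $j\bmod 2$;
>    - for each bucket $\beta$, a uniformly random unit vector $u_{i\beta}\in\mathbb R^4$.
> 2. Call $j\ge0$ *active* for $i$ if $j\in\{J_i-1,J_i\}$. Put $c_{i\beta}=a_j$ if $\beta\in I_{ij}$ for an active $j$, and $c_{i\beta}=0$ otherwise.
> 3. Return $\mathbf Mx=(Y_\beta)_\beta$, where $Y_\beta=\sum_i c_{i\beta}x_iu_{i\beta}$.

Consecutive levels use different tables, so $c_{i\beta}$ is well defined.

### 4.2 An Unbiased Decoder

The decoder must choose its threshold from the sketch. If that choice depended on $J_i$, the telescoping for coordinate $i$ would fail. This is why the buckets are vectors. The component of $Y_\beta$ orthogonal to $u_{i\beta}$ measures the interference in bucket $\beta$, and it contains no contribution from coordinate $i$.

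Write $\operatorname{soft}(z,\theta)=\operatorname{sign}(z)(|z|-\theta)_+$.

> **Algorithm 2. QUERY: estimate of coordinate $i$ from $(Y_\beta)_\beta$.**
>
> 1. For each bucket, compute $Z_\beta=\langle u_{i\beta},Y_\beta\rangle$ and $\rho_\beta=\|Y_\beta-Z_\beta u_{i\beta}\|_2$.
> 2. In each table, call the $b/2$ buckets with smallest $\rho_\beta$ *quiet*, breaking ties by index. Let $\theta$ be the largest $\rho_\beta$ among all quiet buckets.
> 3. For each active $j$, let $A_j=1$ if more than half of $I_{ij}$ is quiet, and $A_j=0$ otherwise.
> 4. If $A_j=0$, put $F_j=0$. Otherwise let $M_j$ be the median of $Z_\beta$ over the quiet $\beta\in I_{ij}$, and put
> $$F_j=\operatorname{soft}(M_j,16\theta)/a_j\quad(j<H),\qquad F_H=M_H/a_H.$$
> 5. With $J=J_i$, return
> $$\hat x_i=\begin{cases}2F_0/\pi_0,&J=0,\\ 4A_JA_{J-1}(F_J-F_{J-1})/\pi_J,&J\ge1.\end{cases}$$

Decoding all coordinates takes $O(db)$ arithmetic operations.

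**Proposition 1.** *If $C_1\log(ed)\le b<d$, then for every $x\in\mathbb R^d$ the vector $\hat x=\mathrm{QUERY}(\mathbf Mx)$ satisfies*
$$\mathbb E\hat x=x,\qquad \mathbb E\|\hat x\|_2^2\le C\Big(\|x\|_2^2+\frac{\|x\|_\lambda^2}{b}\Big).$$

### 4.3 Removing the Heavy Coordinates

As in HEAPRIX, we apply the unbiased stage to a residual. Fix a matrix $\mathbf P\in\mathbb R^{b\times d}$ such that
$$\|h\|_2\le C_2\|h\|_\lambda/\sqrt b\qquad\text{for all }h\in\ker\mathbf P.\tag{1}$$
A Gaussian matrix has this property with probability at least $0.99$ (Lemma 6). Property (1) is needed only for the variance bound.

> **Algorithm 3. LEVELIX with budget $B$.**
>
> 1. If $B\ge d$, send and return $x$. Otherwise let $b=2\lfloor B/18\rfloor$.
> 2. Send $\mathbf Sx=(\mathbf Px,\mathbf Mx)$, which has $9b\le B$ entries.
> 3. Let $\bar x$ minimize $\|z\|_\lambda$ subject to $\mathbf Pz=\mathbf Px$, breaking ties by least Euclidean norm.
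> 4. Return $\mathcal C(x)=\bar x+\mathrm{QUERY}(\mathbf Mx-\mathbf M\bar x)$.

Step 3 is convex optimization. No second round of communication is used.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. If $k\in[d]$ and $B\ge C_0n_k$, then LEVELIX satisfies, for every $x\in\mathbb R^d$,*
$$\mathbb E\,\mathcal C(x)=x,\qquad \mathbb E\|\mathcal C(x)-x\|_2^2\le C_0\frac{\|x_{-k}\|_\lambda^2}{B}.$$

Since $\|z\|_\lambda^2\le2d\|z\|_2^2$, this bound is always $O((d/B)\|x_{-k}\|_2^2)$. It is much smaller when the tail is compressible.

**Corollary 1 (Unbiased compressed sensing).** *If $B\ge2C_0\,k\log(ed/k)$, then LEVELIX is unbiased and, for every $x$,*
$$\mathbb E\|\mathcal C(x)-x\|_2^2\le\frac{\|x_{-k}\|_1^2}{k}.$$

### 4.4 Optimality

**Theorem 2.** *Let $K\subset\mathbb R^d$ be nonempty, compact and convex. Every linear sketch of size $B\ge1$ with $\mathbb E\,\mathcal C(x)=x$ for all $x\in K$ satisfies*
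$$\sup_{x\in K}\mathbb E\|\mathcal C(x)\|_2^2\ge\frac{w(K)^2}{6B}.$$

The norm $\|x\|_\lambda$ is comparable to the Gaussian width of the set of signed permutations of $x$. For this reason, Theorems 1 and 2 match.

**Theorem 3.** *Let $K$ be nonempty, compact, convex and symmetric, and put*
$$\Phi_k(K)=\max_{x\in K}\frac{\|x_{-k}\|_\lambda^2}{n_k}.$$
*For every $k\in[d]$,*
$$V_B(K)\le\Phi_k(K)\ \text{ if }B\ge C_0n_k,\qquad V_B(K)\ge\Phi_k(K)\ \text{ if }1\le B\le c_0n_k.$$
*Moreover, if $B\ge C_0\log(ed)$, then over unbiased linear sketches of size at most $B$,*
$$\inf_{\mathcal C}\sup_{x\in K}\mathbb E\|\mathcal C(x)\|_2^2\asymp\operatorname{rad}(K)^2+\frac{w(K)^2}{B}.$$
*Both upper bounds are attained by LEVELIX, which does not depend on $K$.*

The analysis of FedSKETCH uses the ratio $\Delta$ between the second moment of the output and $\|x\|_2^2$. The next corollary gives the best ratio at each level of effective sparsity.

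**Corollary 2.** *Let $B\ge C_0\log(ed)$ and $s\in[d]$. The infimum of the numbers $\Delta$ for which an unbiased linear sketch of size at most $B$ satisfies*
$$\mathbb E\|\mathcal C(x)\|_2^2\le\Delta\max\{\|x\|_2^2,\ \|x\|_1^2/s\}\quad\text{for all }x$$
*is of order $1+s\log(ed/s)/B$. LEVELIX attains this order for all $s$ simultaneously.*

**Corollary 3.** *Let $U_q$ be the unit ball of $\ell_q^d$, and let $C\log(ed)\le B\le cd$. Then*
$$V_B(U_1)\asymp\frac{\log(ed/B)}{B},\qquad V_B(U_q)\asymp_q\frac{d^{2-2/q}}{B}\quad(1<q\le2).$$

**Remark 1.** On $U_1$, the optimal unbiased variance has the same order as the optimal squared error of deterministic recovery [18]. For every fixed $q>1$, unbiasedness forces a power of $d$. In contrast, biased recovery from a count sketch has squared error $O((\log d/B)^{2/q-1})$ on $U_q$ with high probability.

## 5 Algorithm for Homogeneous and Heterogeneous Settings

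We insert LEVELIX into the FedSKETCH template, with full participation. In the homogeneous setting, where every $f_i$ equals $f$, devices may take local steps. In the heterogeneous setting we take $\eta=0$, so that the $\tau$ local gradients form a minibatch.

> **Algorithm 4. FedSKETCH with LEVELIX$(R,\tau,\eta,\gamma)$.** For $r=0,\dots,R-1$:
>
> 1. Device $i$ sets $x_{i,0}=x^{(r)}$. For $\ell=0,\dots,\tau-1$, it computes a stochastic gradient $\tilde g_{i,\ell}$ of $f_i$ at $x_{i,\ell}$ and sets $x_{i,\ell+1}=x_{i,\ell}-\eta\tilde g_{i,\ell}$.
> 2. Using a fresh shared seed, device $i$ sends $\mathbf Sv_i$, where $v_i=\frac1\tau\sum_\ell\tilde g_{i,\ell}$.
> 3. The server broadcasts the average of the messages. It equals $\mathbf Sv^{(r)}$, where $v^{(r)}=\frac1p\sum_iv_i$.
> 4. Every device sets $x^{(r+1)}=x^{(r)}-\gamma\,\mathcal C(v^{(r)})$.

Each device sends and receives at most $B$ numbers per round. Nobody stores an error or correction vector.

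## 6 Convergence Analysis

### 6.1 Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ has an $L$-Lipschitz gradient, and $f^*=\inf f$ is finite.

**Assumption 2 (Gradient noise).** Given the past, the stochastic gradients are independent across devices, unbiased, and of variance at most $\sigma^2$.

**Assumption 3 (Effective sparsity).** For some $s\in[d]$, every round satisfies $\mathbb E\|v^{(r)}\|_1^2\le s\,\mathbb E\|v^{(r)}\|_2^2$.

Assumption 3 always holds with $s=d$. It concerns only the averaged update, and it does not require any entry to vanish.

### 6.2 Convergence of FedSKETCH with LEVELIX

**Theorem 4.** *Suppose that Assumptions 1–3 hold and $B\ge C_0\log(ed)$. Put $\Delta=1+6C_0n_s/B$ and $\gamma=1/(4L\Delta)$. Take $0\le\eta\le1/(2L\tau\sqrt p)$ in the homogeneous setting and $\eta=0$ in the heterogeneous setting.*

- ***Nonconvex:***
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^{(r)})\|_2^2\le\frac{8L\Delta\,(f(x^{(0)})-f^*)}{R}+\frac{\sigma^2}{p\tau}.$$
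- ***PL or strongly convex:*** *if $\|\nabla f\|_2^2\ge2\mu(f-f^*)$ with $0<\mu\le L$, and $\kappa=L/\mu$, then*
$$\mathbb Ef(x^{(R)})-f^*\le e^{-R/(4\kappa\Delta)}(f(x^{(0)})-f^*)+\frac{\sigma^2}{2\mu p\tau}.$$

The optimization argument is standard and follows [1]. The improvement comes from the value of $\Delta$.

**Corollary 4 (Total communication cost).** *Take $B=\lceil C_0n_s\rceil$, so that $\Delta\le7$, and take $\tau$ large enough that the noise term is at most $\epsilon/2$. Suppressing the initial gap, accuracy $\epsilon$ is reached with*
$$RB=O\Big(\frac{Ls\log(ed/s)}{\epsilon}\Big)\ \text{ (nonconvex)},\qquad RB=O\Big(\kappa s\log\frac{ed}{s}\log\frac1\epsilon\Big)\ \text{ (PL)}.$$

### 6.3 Comparison with Prior Methods

**Table 1.** Squared error up to constant factors. The HEAPRIX row also omits logarithms.

| Method | Linear, one round | Exactly unbiased | Size | Squared error |
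|---|---|---|---|---|
| Count sketch [3, 6] | yes | yes | $B$ | $\frac dB\min\{\lVert x\rVert_2^2,\lVert x\rVert_1^2/B\}$ |
| HEAPRIX [1] | two rounds | yes | $B$ | $\frac dB\lVert\text{residual}\rVert_2^2$ |
| Importance sampling [8, 9, 10] | no | yes | $k$ | $\lVert x_{-k}\rVert_1^2/k$ |
| $\ell_1$ minimization [17] | yes | no | $n_k$ | $\lVert x_{-k}\rVert_1^2/k$ |
| **Corollary 1** | **yes** | **yes** | $n_k$ | $\lVert x_{-k}\rVert_1^2/k$ |

**Comparison with [6].** On the $\ell_1$ ball, the bound $d/B^2$ improves to $\log(ed/B)/B$, which is optimal by Corollary 3.

**Comparison with [1].** The heterogeneous nonconvex bound of [1] is $RB=\tilde O(d/\epsilon)$. Corollary 4 replaces $d$ by $s\log(ed/s)$, which is a gain when Assumption 3 holds with $s\ll d$. The homogeneous bounds of [1] also divide the compression variance by the number of devices. That step treats the devices' compression errors as independent. We do not use it, because a shared sketch is decoded only once, after averaging.

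## 7 A Worked Example

The factor $d/B$ for HEAPRIX is not an artifact of its analysis. Consider PRIVIX with an odd number $t$ of rows, $m$ buckets per row and fully random hashes, and put $B=mt$. HEAPRIX first copies at most $m$ coordinates exactly. It then applies PRIVIX to the residual, with the independent randomness that the induced compressor requires.

**Proposition 2.** *Let $d\ge10B$, and let $x$ have $5B$ entries equal to one and all others equal to zero. Then PRIVIX and HEAPRIX both have variance at least*
$$\frac{d}{20B}\|x\|_2^2.$$
*If $B\ge C_0\log(ed)$, then LEVELIX with budget $B$ has variance at most $C\log(d/B)\|x\|_2^2$.*

On this input, the dependence on the compression ratio drops from linear to logarithmic.

## 8 Conclusion

We determined the variance that unbiasedness forces on a one-round linear sketch, for every symmetric convex set of inputs and up to absolute constants in the sketch size. One sketch is optimal for all these sets, and it makes compressed sensing exactly unbiased.

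Our results count real numbers rather than bits, and the upper bounds need $B\gtrsim\log d$. The constants are large, and we make no claim about empirical performance. Two questions remain open: which non-symmetric convex sets attain the bound of Theorem 2, and how much adaptive rounds can improve on it.

# Appendix

We use the following standard facts.

**Fact 1 (Chernoff bound).** If $\Lambda$ is a sum of independent variables with values in $[0,t]$, then $\Pr(\Lambda\ge z)\le(e\,\mathbb E\Lambda/z)^{z/t}$ for all $z>0$.

**Fact 2 ($M^*$ bound, [25, Section 9.4]).** If $\mathbf P$ is a $b\times d$ standard Gaussian matrix and $K$ is a compact set containing $0$, then $\mathbb E\operatorname{diam}(K\cap\ker\mathbf P)\le Cw(K)/\sqrt b$.

## A Results for the Multilevel Count Sketch

**Notation.** If $x=0$, then $\hat x=0$. So fix $x\ne0$ and put $\nu=\|x\|_\lambda/b$. Choose $C_1$ so that $b\ge C_1\log(ed)$ implies $b\ge36t_0$ and $b\ge4\log_2d$. Note that $d/b\le2^H\le2d/b$ and $\|x\|_1\le b\nu$.

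Fix a coordinate $i$. Let $\mathcal F$ be the $\sigma$-field generated by the random choices of all other coordinates, and set
$$N_\beta=\sum_{l\ne i}c_{l\beta}x_lu_{l\beta},\qquad \xi_\beta=\langle u_{i\beta},N_\beta\rangle.$$
Then
$$Z_\beta=c_{i\beta}x_i+\xi_\beta,\qquad \rho_\beta=\|N_\beta-\xi_\beta u_{i\beta}\|_2.$$
In particular, the quiet buckets and $\theta$ depend neither on $J_i$ nor on the sets $I_{ij}$.

We define $A_j$ and $F_j$ for *every* level $j$ by running steps 3 and 4 of Algorithm 2 on the values $a_jx_i+\xi_\beta$, $\beta\in I_{ij}$. The resulting family is independent of $J_i$, and it agrees with the algorithm at the active levels. When $A_j=1$, we have $M_j=a_jx_i+\bar\xi_j$, where $\bar\xi_j$ is the median of $\xi_\beta$ over the quiet buckets of $I_{ij}$. When $A_j=0$, put $\bar\xi_j=0$.

In each table, take the $(b/2)$-th smallest value of $\|N_\beta\|_2$, and let $T$ be the larger of these two numbers. Then $T$ is $\mathcal F$-measurable, and $\theta\le T$ because $\rho_\beta\le\|N_\beta\|_2$. For fixed $x$, all the variables above are bounded.

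**Lemma 1 (Unbiasedness).** $\mathbb E[\hat x_i\mid\mathcal F]=x_i$.

*Proof.* Let $\mathcal G$ be generated by $\mathcal F$ and $(u_{i\beta})_\beta$. Given $\mathcal G$, the pair $(A_j,F_j)$ is a function of $I_{ij}$ alone, so these pairs are conditionally independent. Exactly half of each table is quiet and $t_j$ is odd, so by symmetry $\Pr(A_j=1\mid\mathcal G)=1/2$. Since $F_j=A_jF_j$, it follows that
$$\mathbb E[4A_jA_{j-1}(F_j-F_{j-1})\mid\mathcal G]=2\mathbb E[F_j\mid\mathcal G]-2\mathbb E[F_{j-1}\mid\mathcal G].$$
Averaging over $J_i$ cancels the factors $1/\pi_j$, and the sum telescopes:
$$\mathbb E[\hat x_i\mid\mathcal G]=2\mathbb E[F_H\mid\mathcal G]=x_i+\frac2{a_H}\mathbb E[\bar\xi_H\mid\mathcal G].$$
Replacing every $u_{i\beta}$ by $-u_{i\beta}$ preserves the conditional law given $\mathcal F$. It leaves every $\rho_\beta$ unchanged and negates $\bar\xi_H$. Hence $\mathbb E[\bar\xi_H\mid\mathcal F]=0$. ∎

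One function controls both the load on the tables and the variance of the decoder:
$$\psi(z)=\sum_{j=0}^H\min\{2^jz^2,\ t_j2^{-j}\}.$$

**Lemma 2 (Load).** *For every $y\ge1$, $\ \sum_{l=1}^d\psi\big(x_l/(y\nu)\big)\le30b/y$.*

*Proof.* For $z\ne0$, put $\zeta=2^H|z|$ and $h=\log_2(2+\zeta)\ge1$. Substituting $n=H-j$ gives
$$\psi(z)=2^{-H}\sum_{n=0}^H\min\{2^{-n}\zeta^2,\ (2n+7)2^n\}.$$
Indices with $2^n\le\zeta/\sqrt h$ satisfy $2n+7\le9h$. By the second term of the minimum, they contribute at most $18\zeta\sqrt h$ to the sum. By the first term, the other indices contribute at most $2\zeta\sqrt h$. Thus $\psi(z)\le20|z|\sqrt h$.

Now take $z=x_l^*/(y\nu)$. Since $x_l^*\le\|x\|_1/l\le b\nu/l$, we have $\zeta\le2d/l$, and so $h\le\log_2(4d/l)\le2\lambda_l^2$. Summing over $l$ gives at most $20\sqrt2\,\|x\|_\lambda/(y\nu)\le30b/y$. ∎

**Lemma 3 (Noise level).** $\mathbb ET^2\le C\nu^2$.

*Proof.* Fix a table and $y\ge1000$. With $\beta$ ranging over this table, define
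$$\Lambda=\sum_{l\ne i}\sum_\beta\min\Big\{1,\frac{c_{l\beta}^2x_l^2}{y^2\nu^2}\Big\}.$$
The terms indexed by $l$ are independent. They lie in $[0,t_0]$, because each coordinate has at most one active level in the table. Level $j$ is active with probability at most $2^{-j}$, and
$$2^{-j}t_j\min\{1,a_j^2z^2\}=\min\{t_j2^{-j},2^jz^2\}.$$
Lemma 2 therefore gives $\mathbb E\Lambda\le30b/y$. By Fact 1 and $b\ge36t_0$,
$$\Pr(\Lambda\ge b/12)\le(360e/y)^{b/(12t_0)}\le(1000/y)^3.$$

Condition on all the coefficients $c_{l\beta}$. The vectors $N_\beta$ are then independent, with $\mathbb E\|N_\beta\|_2^2=\sum_{l\ne i}c_{l\beta}^2x_l^2$. By Markov's inequality and subadditivity of $\min\{1,\cdot\}$, the probabilities of the events $\{\|N_\beta\|_2>y\nu\}$ sum to at most $\Lambda$. If $\Lambda<b/12$, Fact 1 shows that at least $b/2$ of these events occur with probability at most $(e/6)^{b/2}\le2^{-b/2}\le d^{-2}$.

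A union bound over the two tables gives
$$\Pr(T>y\nu)\le2(1000/y)^3+2d^{-2}.$$
We also have $T\le2^H\|x\|_1\le2d\nu$ always. Hence
$$\frac{\mathbb ET^2}{\nu^2}=\int_0^{2d}2y\Pr(T>y\nu)\,dy\le10^6+\int_{1000}^\infty4y\Big(\frac{1000}y\Big)^3dy+8\le C.\qquad∎$$

**Lemma 4 (Error at one level).** *Let $e_j=A_j(F_j-x_i)$. For $0\le j\le H$,*
$$\mathbb Ee_j^2\le C\min\{x_i^2,\nu^2/a_j^2\}+C\,2^{-t_j}\nu^2/a_j^2.$$

*Proof.* Put $\chi_\beta=|\xi_\beta|/\rho_\beta$ if $N_\beta\ne0$, and $\chi_\beta=0$ otherwise. Given $\mathcal F$, these variables are independent of each other and of $I_{ij}$. If $N_\beta\ne0$, then $\chi_\beta^2$ is distributed as $g_1^2/(g_2^2+g_3^2+g_4^2)$ for independent standard normal variables, and this ratio has mean 1. Thus $\Pr(\chi_\beta>y\mid\mathcal F)\le y^{-2}$.

Write $t=t_j\ge7$. Let $\Gamma$ be the $\lceil t/4\rceil$-th largest value of $\chi_\beta$ over $\beta\in I_{ij}$. A union bound over subsets of $I_{ij}$ gives $\Pr(\Gamma>y\mid\mathcal F)\le2^ty^{-t/2}$ for $y\ge1$. Consequently,
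$$\mathbb E[(\Gamma-16)_+^2\mid\mathcal F]\le\int_{16}^\infty2(y-16)\,2^ty^{-t/2}dy=\frac{512\cdot2^{-t}}{(t/2-1)(t/2-2)}\le137\cdot2^{-t}.\tag{2}$$

Suppose that $A_j=1$. At least half of the quiet buckets of $I_{ij}$ have $|\xi_\beta|\ge|\bar\xi_j|$, so there are at least $\lceil t/4\rceil$ such buckets. Each of them also has $|\xi_\beta|\le\theta\chi_\beta$. Hence $|\bar\xi_j|\le\theta\Gamma$ almost surely.

Let $j<H$ and $z=a_jx_i$. If $|\xi|\le16\theta$, then $\operatorname{soft}(z+\xi,16\theta)$ is the point nearest to zero in an interval of length $32\theta$ that contains $z$. It therefore lies between $0$ and $z$, and within $32\theta$ of $z$. Soft thresholding is 1-Lipschitz, so clipping $\bar\xi_j$ to $[-16\theta,16\theta]$ and using $\theta\le T$ gives
$$a_j|e_j|\le\min\{a_j|x_i|,32T\}+T(\Gamma-16)_+.$$
For $j=H$ we have $a_H|e_H|\le16T+T(\Gamma-16)_+$, and $2^{-t_H}=2^{-7}$ is a constant. In both cases, (2) yields
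$$\mathbb E[e_j^2\mid\mathcal F]\le C\min\{x_i^2,T^2/a_j^2\}+C\,2^{-t_j}T^2/a_j^2.$$
The right side is concave and increasing in $T^2$. Jensen's inequality and Lemma 3 complete the proof. ∎

### A.1 Proof of Proposition 1

Unbiasedness is Lemma 1. Averaging over $J_i$ and using $\pi_j\ge2^{-j-1}$, we obtain
$$\mathbb E\hat x_i^2=\frac{4\,\mathbb EF_0^2}{\pi_0}+\sum_{j=1}^H\frac{16\,\mathbb E[A_jA_{j-1}(F_j-F_{j-1})^2]}{\pi_j}\le C\Big(x_i^2+\sum_{j=0}^H2^j\,\mathbb Ee_j^2\Big).$$
We have $2^j/a_j^2=t_j2^{-j}$, and
$$\sum_{j=0}^H2^{-t_j}t_j2^{-j}\le2^{-H}\sum_{n\ge0}(2n+7)2^{-n-7}\le\frac bd.$$
Lemma 4 therefore gives
$$\mathbb E\hat x_i^2\le C\big(x_i^2+\nu^2\psi(x_i/\nu)+\nu^2b/d\big).$$
Summing over $i$ and applying Lemma 2 with $y=1$ gives $\mathbb E\|\hat x\|_2^2\le C(\|x\|_2^2+b\nu^2)$. Finally, $b\nu^2=\|x\|_\lambda^2/b$. ∎

## B Proof of Main Theorems

We begin with two lemmas on the sorted $\ell_1$ norm. They are standard in substance (see [20]), and we include proofs for completeness. By the rearrangement inequality, $\|x\|_\lambda$ is the maximum of $\sum_i\lambda_{\sigma(i)}|x_i|$ over permutations $\sigma$. It is thus a norm, and it is monotone in each $|x_i|$. Let $K_x$ be the convex hull of the signed permutations of $x$.

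**Lemma 5.**

*(a) $\sum_{i\le k}\lambda_i^2\le2n_k$ and $\sum_{i\le k}\lambda_i\le\sqrt2\,k\lambda_k$.*

*(b) The unit ball of $\|\cdot\|_\lambda$ has Gaussian width at most 3.*

*(c) $w(K_x)\ge c_1\|x\|_\lambda$.*

*Proof.* (a) Since $k!\ge(k/e)^k$, we have $\sum_{i\le k}\lambda_i^2\le k\log(e^2d/k)\le2n_k$. The second bound follows by Cauchy–Schwarz.

(b) Let $W=\frac1d\sum_ie^{g_i^2/4}$, so that $W\ge1$ and $\mathbb EW=\sqrt2$. From $i\,e^{(g_i^*)^2/4}\le dW$ we get
$$(g_i^*)^2\le4\big(\log(d/i)+\log W\big)\le4\lambda_i^2W.$$
Thus $\langle g,x\rangle\le2\sqrt W\|x\|_\lambda$ for all $x$, and $\mathbb E[2\sqrt W]<3$.

(c) The maximum of $n\ge1$ independent absolute standard normal variables has mean at least $c\sqrt{\log(2en)}$. Taking $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates and using (a), we get, for every $k$,
$$\mathbb E\sum_{i\le k}g_i^*\ge ck\lambda_k\ge c_1\sum_{i\le k}\lambda_i.$$
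Since $w(K_x)=\sum_ix_i^*\,\mathbb Eg_i^*$, summation by parts proves the claim. ∎

**Lemma 6.** *For a suitable $C_2$, a Gaussian matrix satisfies (1) with probability at least $0.99$. If (1) holds and $b\ge32C_2^2n_k$, then for every $x$,*
$$\|\bar x-x\|_\lambda\le4\|x_{-k}\|_\lambda,\qquad\|\bar x-x\|_2\le4C_2\|x_{-k}\|_\lambda/\sqrt b.$$

*Proof.* The first statement follows from Fact 2, Lemma 5(b) and Markov's inequality.

Let $h=\bar x-x\in\ker\mathbf P$. Let $E$ index the $k$ largest entries of $x$, and let $z=x-x_{-k}$. Assign the weights $\lambda_1,\dots,\lambda_k$ to $E$ in the order of $|z|$. Assign the remaining weights to $E^c$ in the order of $|h|$. For $i>k$, the $(i-k)$-th largest magnitude of $h$ on $E^c$ is at least $h_i^*$. Using Cauchy–Schwarz and Lemma 5(a) twice,
$$\|z+h\|_\lambda\ge\|z\|_\lambda-\sqrt{2n_k}\|h\|_2+\sum_{i>k}\lambda_ih_i^*\ge\|z\|_\lambda+\|h\|_\lambda-2\sqrt{2n_k}\|h\|_2.$$
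By (1) and the assumption on $b$, the right side is at least $\|z\|_\lambda+\frac12\|h\|_\lambda$. Minimality of $\bar x$ now gives
$$\|z\|_\lambda+\|x_{-k}\|_\lambda\ge\|x\|_\lambda\ge\|x+h\|_\lambda\ge\|z\|_\lambda+\tfrac12\|h\|_\lambda-\|x_{-k}\|_\lambda.$$
This is the first bound, and (1) gives the second. ∎

### B.1 Proof of Theorem 1 and Corollary 1

The case $B\ge d$ is trivial. Otherwise, for $C_0$ large enough, we have $b\ge B/18$, and both Proposition 1 and Lemma 6 apply. The residual $r=x-\bar x$ does not depend on $\mathbf M$, and $\mathcal C(x)=\bar x+\mathrm{QUERY}(\mathbf Mr)$. Hence $\mathbb E\,\mathcal C(x)=x$, and
$$\mathbb E\|\mathcal C(x)-x\|_2^2\le C\big(\|r\|_2^2+\|r\|_\lambda^2/b\big)\le C_0\|x_{-k}\|_\lambda^2/B.$$
This proves Theorem 1.

For Corollary 1, if $2k>d$, then $B\ge d$ and the error is zero. Otherwise $B\ge2C_0n_k\ge C_0n_{2k}$, so Theorem 1 applies with $2k$ in place of $k$. By Lemma 5(a),
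$$\|x_{-2k}\|_\lambda\le\sqrt2\,k\lambda_kx_{2k}^*+\lambda_k\sum_{i>3k}x_i^*\le\sqrt2\,\lambda_k\|x_{-k}\|_1.$$
The variance is therefore at most $2C_0\lambda_k^2\|x_{-k}\|_1^2/B\le\|x_{-k}\|_1^2/k$. ∎

### B.2 Proof of Theorem 2

We may assume that $Q=\sup_{x\in K}\mathbb E\|\mathcal C(x)\|_2^2$ is finite. Let $G_1,G_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of the seed. Let $X_n$ maximize $\langle G_n,\cdot\rangle$ over $K$. The maximizer is almost surely unique, since the support function of $K$ is differentiable almost everywhere. Set
$$X=\sum_{n\ge1}2^{-n}X_n.$$
Then $X\in K$, because $K$ is compact and convex. Moreover $\mathbb E\langle G_1,X\rangle=w(K)/2$, because $G_1$ is centered and independent of $X_n$ for $n\ge2$.

*Step 1: the sketch reveals at most $B$ bits about $G_1$.* Fix a matrix $\mathbf S\in\mathbb R^{B\times d}$ and let $Y=\mathbf SX$. We claim that the mutual information satisfies
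$$I(G_1;Y)\le B\log2.\tag{3}$$
Let $Z\sim N(0,I_B)$ be independent of everything else, and put $\phi(\varepsilon)=I(Y;Y+\varepsilon Z)$. Choose $M<\infty$ with $\|Y\|_2\le M$. The Gaussian channel bound gives $\phi(\varepsilon)\le\frac B2\log(1+M^2/\varepsilon^2)$.

We can write $Y=\frac12\mathbf SX_1+\frac12Y'$, where $Y'$ has the law of $Y$ and is independent of $G_1$. By the chain rule,
$$\begin{aligned}\phi(\varepsilon)&=I(G_1,Y';Y+\varepsilon Z)\\&=I(G_1;Y+\varepsilon Z)+I(Y';\tfrac12Y'+\varepsilon Z)\\&=I(G_1;Y+\varepsilon Z)+\phi(2\varepsilon).\end{aligned}$$
Summing over $\varepsilon=2^{-1},\dots,2^{-N}$ gives
$$\sum_{n=1}^NI(G_1;Y+2^{-n}Z)\le\phi(2^{-N})\le NB\log2+\tfrac B2\log(1+M^2).$$
Thus $\liminf_nI(G_1;Y+2^{-n}Z)\le B\log2$. Mutual information is lower semicontinuous under weak convergence of the joint law, so (3) follows.

*Step 2: the conditional mean of $G_1$ is short.* A distribution with mean $m$ has relative entropy at least $\|m\|_2^2/2$ with respect to $N(0,I_d)$. This is the Donsker–Varadhan inequality with the test function $\langle m,\cdot\rangle$. Apply it to the law of $G_1$ given $Y$, use (3), and average over the seed $\omega$. The result is
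$$\mathbb E\big\|\mathbb E[G_1\mid\omega,\mathbf S_\omega X]\big\|_2^2\le2B\log2.$$

*Step 3: unbiasedness.* Given all the $G_n$, the output $\mathcal C(X)$ has mean $X$. It is also a function of $(\omega,\mathbf S_\omega X)$. By Cauchy–Schwarz,
$$\frac{w(K)}2=\mathbb E\langle G_1,\mathcal C(X)\rangle=\mathbb E\big\langle\mathbb E[G_1\mid\omega,\mathbf S_\omega X],\,\mathcal C(X)\big\rangle\le\sqrt{2BQ\log2}.$$
Since $8\log2<6$, the theorem follows. ∎

### B.3 Proof of Theorem 3 and Corollaries 2 and 3

*Theorem 3.* The upper bound on $V_B(K)$ is Theorem 1.

For the lower bound, take $x\in K$ and define $y_i=\min\{|x_i|,x_k^*\}$. Convexity and symmetry give $K_y\subset K$, and monotonicity gives $\|y\|_\lambda\ge\|x_{-k}\|_\lambda$. For $i\in[d]$, let $i'=\max\{i,k\}$. Then
$$y_i^*=y_{i'}^*\le\frac{\|y\|_\lambda}{i'\lambda_{i'}}=\frac{\lambda_{i'}\|y\|_\lambda}{n_{i'}}\le\frac{\lambda_i\|y\|_\lambda}{n_k}.$$
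Multiplying by $y_i^*$ and summing shows that $\operatorname{rad}(K_y)^2=\|y\|_2^2\le\|y\|_\lambda^2/n_k$. Now apply Theorem 2 to $K_y$, use Lemma 5(c), and subtract the squared radius:
$$V_B(K)\ge\Big(\frac{c_1^2}{6B}-\frac1{n_k}\Big)\|y\|_\lambda^2.$$
With $c_0=c_1^2/12$ and $B\le c_0n_k$, this is at least $\|x_{-k}\|_\lambda^2/n_k$. Maximizing over $x\in K$ gives $V_B(K)\ge\Phi_k(K)$.

For the second moment, Theorem 1 with $k=1$ and Lemma 5(c) give $\mathbb E\|\mathcal C(x)\|_2^2\le\operatorname{rad}(K)^2+Cw(K)^2/B$ on $K$. Conversely, every unbiased sketch has worst-case second moment at least $\operatorname{rad}(K)^2$ by Jensen's inequality, and at least $w(K)^2/(6B)$ by Theorem 2. ∎

*Corollary 2.* Splitting the sum that defines $\|x\|_\lambda$ at $i=s$ gives $\|x\|_\lambda\le\sqrt{2n_s}\|x\|_2+\lambda_s\|x\|_1$. By Theorem 1,
$$\mathbb E\|\mathcal C(x)\|_2^2\le\|x\|_2^2+\frac{C_0n_s}B\Big(4\|x\|_2^2+\frac{2\|x\|_1^2}s\Big).\tag{4}$$
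This proves the upper bound. For the lower bound, let $K=U_2\cap\sqrt s\,U_1$. It contains a unit vector with $s$ entries equal to $s^{-1/2}$, so $\operatorname{rad}(K)=1$, and $w(K)\ge c_1\sqrt{n_s}$ by Lemma 5(c). Now apply Theorem 3. ∎

*Corollary 3.* We have $n_{k+1}\le2n_k$ and $\log(ed/n_k)\asymp\log(ed/k)$. Hence $n_k\asymp B$ implies $1/k\asymp\log(ed/B)/B$.

For the upper bound on $U_1$, apply Corollary 1 with the largest $k$ such that $2C_0n_k\le B$. For the lower bound, take the smallest $k$ with $c_0n_k\ge B$. If $c$ is small enough, then $2k\le d$. A vector with $2k$ entries equal to $1/(2k)$ shows that $\Phi_k(U_1)\ge1/(4k)$, and Theorem 3 applies. In both cases $n_k\asymp B$.

Let $q>1$ and $q'=q/(q-1)$. We have $\frac1d\sum_i\lambda_i^{q'}\le\int_0^1\log(e/u)^{q'/2}du<\infty$. Hölder's inequality then gives $\|x\|_\lambda=O_q(d^{1-1/q})$ on $U_q$, and Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 to the cube $d^{-1/q}[-1,1]^d\subset U_q$. Its width is $\sqrt{2/\pi}\,d^{1-1/q}$ and its squared radius is $d^{1-2/q}$, so
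$$V_B(U_q)\ge d^{2-2/q}\Big(\frac1{3\pi B}-\frac1d\Big).$$
This has the claimed order when $B\le d/20$. ∎

### B.4 Proof of Theorem 4

Fix a round, and write $x=x^{(r)}$, $v=v^{(r)}$ and $\bar\sigma^2=\sigma^2/(p\tau)$. By (4) and Assumption 3, $\mathbb E\|\mathcal C(v)\|_2^2\le\Delta\,\mathbb E\|v\|_2^2$. Define
$$\bar g=\frac1{p\tau}\sum_{i,\ell}\nabla f(x_{i,\ell}),\qquad G=\frac1{p\tau}\sum_{i,\ell}\mathbb E\|\nabla f(x_{i,\ell})\|_2^2.$$
In both settings, $\bar g$ also equals the average of the vectors $\nabla f_i(x_{i,\ell})$. So $v-\bar g$ is an average of $p\tau$ martingale differences, and $\mathbb E\|v\|_2^2\le2(G+\bar\sigma^2)$.

In the homogeneous setting, splitting each local step into gradient and noise gives
$$\frac{L^2}{p\tau}\sum_{i,\ell}\mathbb E\|x_{i,\ell}-x\|_2^2\le2L^2\eta^2(\tau^2G+\tau\sigma^2)\le\frac{G+\bar\sigma^2}2.$$
In the heterogeneous setting the left side is zero, so the same bound holds. The identity $2\langle a,a'\rangle=\|a\|_2^2+\|a'\|_2^2-\|a-a'\|_2^2$ and smoothness now give
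$$2\,\mathbb E\langle\nabla f(x),\mathcal C(v)\rangle=2\,\mathbb E\langle\nabla f(x),\bar g\rangle\ge\mathbb E\|\nabla f(x)\|_2^2+\frac{G-\bar\sigma^2}2.$$
Using smoothness again, together with $L\gamma\Delta=1/4$,
$$\begin{aligned}\mathbb Ef(x^{(r+1)})-\mathbb Ef(x)&\le-\frac\gamma2\mathbb E\|\nabla f(x)\|_2^2-\frac\gamma4(G-\bar\sigma^2)+L\gamma^2\Delta(G+\bar\sigma^2)\\&=-\frac\gamma2\big(\mathbb E\|\nabla f(x)\|_2^2-\bar\sigma^2\big).\end{aligned}$$
Summing over $r$ proves the nonconvex bound. Under the PL condition, the gaps $\delta_r=\mathbb Ef(x^{(r)})-f^*$ satisfy $\delta_{r+1}\le(1-\gamma\mu)\delta_r+\gamma\bar\sigma^2/2$. Iterating this inequality proves the second bound. Corollary 4 follows by substitution. ∎

### B.5 Proof of Proposition 2

Condition on the coordinates copied by the first stage, if there is one. The residual has $s'\ge4mt$ entries equal to one, and its other entries are zero. Fix $i$ outside the support of $x$. Its $t$ row estimates are independent, and each is a sum of $N\sim\mathrm{Bin}(s',1/m)$ independent signs.

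A sum of $n$ independent signs vanishes with probability at most $(n+1)^{-1/2}$. Also $\mathbb E(N+1)^{-1}\le m/(s'+1)$. By Jensen's inequality, a row estimate is zero with some probability
$$\alpha\le\sqrt{m/(s'+1)}\le\frac1{2\sqrt t}.$$

Let $\varphi(z)=\Pr(\mathrm{Bin}(t,z)>t/2)$. Then $\varphi(1/2)=1/2$, and
$$\varphi'(z)=t\binom{t-1}{(t-1)/2}\big(z(1-z)\big)^{(t-1)/2}\le\sqrt t.$$
The median of the row estimates is therefore a nonzero integer with probability
$$2\varphi\Big(\frac{1-\alpha}2\Big)\ge1-\alpha\sqrt t\ge\frac12.$$
There are at least $d/2$ such coordinates $i$. The variance is thus at least $d/4=\frac d{20B}\|x\|_2^2$.

For LEVELIX, Cauchy–Schwarz and Lemma 5(a) give $\|x\|_\lambda^2\le2n_{5B}\|x\|_2^2$. By Theorem 1, its variance is at most $10C_0\log\big(ed/(5B)\big)\|x\|_2^2$. ∎
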